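# Trading shared names for description length in sparse graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender wants to tell a receiver which of $N$ entities she means. They hold noisy views of one sparse labelled graph and share names for $s$ nodes, chosen independently of the graph. We model the views as correlated Erdős–Rényi graphs in which arc label $a$ has constant mean degree $\lambda_a$ and correlation $\rho_a\in(0,1)$, with $\sum_a\lambda_a\rho_a>1$. Let $\kappa$ solve $\sum_a\lambda_a\rho_a^{1+\kappa}=1$. For any fixed success probability below an explicit constant, the shortest one-way reference has $\Theta((N/s)^{1/\kappa}\log N)$ bits whenever $s\ge N/\log N$. If no one-sided test recognises correlated neighbourhoods, this law persists down to $s=N^{1-c}$ for some $c>0$. References of $N^{o(1)}$ bits then require $N^{1-o(1)}$ shared names. If such a test exists, the length stops growing at $s=N/\log N$. The lower bounds allow arbitrary encodings and unlimited computation.

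## 1 Introduction

Two systems that describe the same people, places or products rarely agree on identifiers for all of them. To mention an entity that has no common name, one system must describe it through its relations to others.

Guha [1] made this a problem of communication theory. He asked how many names must be shared, how long descriptions must be, and how one trades against the other. For descriptions whose entries each carry mutual information $M$, his answer is that about $2\log N/M$ names are needed. He also argued that richer description languages need fewer names, at an overhead fixed by the language.

This leaves open what the best possible language can do. The question matters most in sparse graphs, where a typical entity takes part in a bounded number of relations. The named nodes are then far away, and the long paths leading to them seldom appear in both views. In this paper we find the optimal tradeoff for sparse random graphs, over all encodings, in the ranges listed below.

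### 1.1 Problem Model

The sender sees one view, with a target node marked, and sends a single message. The receiver must find the target in the other view. The message can be any function of the sender's whole view.

Arcs with label $a$ have mean degree $\lambda_a$ and correlation $\rho_a\in(0,1)$ between the views. We assume $\sum_a\lambda_a\rho_a>1$, so that the common arcs form a giant component. We call such a fixed choice of parameters a *world*. Its *exponent* is the unique $\kappa>0$ with

$$\sum_a\lambda_a\rho_a^{1+\kappa}=1. \tag{1}$$

A world is *recognisable* if some test accepts the two nameless neighbourhoods of one node with constant probability, but accepts independent neighbourhoods with vanishing probability. Section 6 gives the definition.

### 1.2 Summary of Results

The results hold for any fixed success probability below a constant $p_0$, which tends to 1 as $\sum_a\lambda_a\rho_a$ grows.

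1. **The tradeoff.** In every world, the optimal length is $\Theta((N/s)^{1/\kappa}\log N)$ for $s\ge N/\log N$.

2. **The polynomial range.** Our main result is that in every unrecognisable world this law holds down to $s=N^{1-c}$, for some $c>0$. This includes all worlds with $\sum_a\rho_a^2\le\alpha$, where $\alpha\approx0.338$ is Otter's constant. For these, any $c<\kappa/(2\kappa+4)$ works, so the range approaches $s\ge\sqrt N$ as the degrees grow.

3. **The minimum sharing.** In an unrecognisable world, references of $N^{o(1)}$ bits exist if and only if $s=N^{1-o(1)}$. In a recognisable world, the optimal length is $\Theta((\log N)^{1+1/\kappa})$ for all $s\le N/\log N$.

4. **The overhead.** In every world, references of $O(\log N)$ bits exist if and only if $s=\Omega(N)$.

## 2 Outline of paper

Sections 3 and 4 give the communication model and review earlier work. Sections 5 and 6 describe the graph and measure what the two parties know in common. Section 7 constructs descriptions, and Section 8 proves that they are optimal.

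## 3 Communication model

1. The sender's view $X$ and the receiver's view $Y$ are labelled graphs on $\{1,\dots,N\}$. We call the number of a node its *address*.

2. Nodes $1,\dots,s$ are *named*. The receiver sees $Y$ with its addresses. The sender sees $X$ with the unnamed nodes renumbered by a hidden, uniformly random permutation.

3. A target $v$, uniform and independent of the views, is marked in the sender's view. She sends a message $M$ of $L$ bits. The receiver succeeds if he outputs $v$. Shared random coins are allowed.

Let $L^*=L^*(N,s,p)$ be the least $L$ that gives success probability at least $p$. The sender can forget names, so $L^*$ does not increase with $s$. Given $Y$ and the coins, the receiver has at most $2^L$ possible outputs, so

$$L^*\ge\log_2(pN). \tag{2}$$

### 3.1 Simplifying Assumptions

Arcs are undirected. The arc labels are shared and finite in number, and the channel is noiseless. The world is fixed as $N\to\infty$. Implied constants may depend on the world and on other fixed parameters. Logarithms are natural unless marked.

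### 3.2 Examples

Take one label, with mean degree 8 and correlation $1/2$. Then $\kappa=2$.

1. Suppose half the nodes are named. The sender lists the target's named neighbours, using $O(\log N)$ bits.

2. Suppose names are scarce. About $8^j$ nodes lie at distance $j$ from the target, and about $4^j$ of them are reached by paths present in both views. To include a name among these, the sender needs $4^j\approx N/s$. She cannot tell which paths are common, so she lists all $2^j\approx\sqrt{N/s}$ names at that distance.

3. She could instead hash the names, describe the shape of the neighbourhood, or first identify some landmarks. For $s\ge N^{3/4+\varepsilon}$, Theorem 2 shows that nothing gains more than a constant factor over the list.

## 4 Related Work

- **Reference by description.** The problem is from Guha [1] and Guha and Gupta [2], who analyse particular classes of descriptions. For records with aligned attributes, Cullina, Mittal and Kiyavash [3] determine when two whole databases can be matched.

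- **Seeded graph matching.** Shared names are called seeds in this literature; see Mossel and Xu [4] and Fraiman and Nisenzon [5]. There one party sees both graphs, so message length plays no role. Our first description uses disjoint paths to seeds, an idea from [4].

- **Matching without seeds.** For one label, an observer of both views can match a positive fraction of the nodes whenever $\lambda\rho>1$ [6]. Ganassali, Massoulié and Lelarge [7] show that this can be done efficiently when a one-sided test for correlated trees exists, which is our recognisability. Ganassali, Massoulié and Semerjian [8] prove that no such test exists for $\rho^2\le\alpha$, and that one exists for $\rho^2>\alpha$ and large $\lambda$. Lemma 3(c) is the calculation of [8] with labels added. Lemma 3(d) and our second description adapt [7]. Ding, Du and Li [9] give evidence of computational hardness below Otter's constant. Our lower bounds are unconditional and apply even when seeds are plentiful.

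- **Information theory.** Hadar, Liu, Polyanskiy and Shayevitz [10] bound the communication needed to estimate correlations between aligned samples. Bounding information on a tree by sums over paths goes back to work such as [11]. Lemma 4(a) is a standard inequality of the Han–Shearer type.

The main new ingredient is the lower bound of Section 8.

## 5 Graph model

A *slot* $e$ is a pair of nodes together with a label $a$. Independently for each slot, $X_e$ is Bernoulli$(\lambda_a/N)$. With probability $\rho_a$ we copy $Y_e=X_e$, and otherwise we draw $Y_e$ afresh. Write

$$\lambda=\sum_a\lambda_a,\qquad \mu=\sum_a\lambda_a\rho_a>1,\qquad \rho_-=\min_a\rho_a,\qquad \rho_+=\max_a\rho_a .$$

Let $\zeta>0$ solve $\zeta=1-e^{-\mu\zeta}$, and put $p_0=\Pr(\mathrm{Poisson}(\mu\zeta)\ge3)$.

In the *Poisson tree*, each node has Poisson$(\lambda_a)$ children by arcs of label $a$. Each such arc is independently *open* with probability $\rho_a$. Open arcs stand for arcs common to both views. The *cluster* of a node consists of that node and the descendants joined to it by open arcs. The root cluster is infinite with probability $\zeta$.

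The *reliability* of a path is the product of the $\rho_a$ along it. Write $r(u,x)$ for the reliability of the path from $u$ to $x$, and $r(x)$ when $u$ is the root.

For $0<\delta<1$, the *$\delta$-cut* of a tree consists of the *inner* nodes, those with $r(u)>\delta$, and their other children, the *boundary* nodes. Its depth is at most $k=O(1+\log(1/\delta))$. Boundary nodes satisfy $\rho_-\delta<r(u)\le\delta$.

**Lemma 1:** The $\delta$-cut $T$ of the Poisson tree satisfies

$$\mathbb E|T|=O(\delta^{-1-\kappa}),\qquad \mathbb E\sum_{u\in T}r(u)=O(\delta^{-\kappa}).$$

For each $\varepsilon>0$ there is $c>0$ such that, for all small $\delta$, the root cluster contains at least $c\delta^{-\kappa}$ boundary nodes with probability at least $\zeta-\varepsilon$.

**Proof:** By (1), replacing $r(u)^{1+\kappa}$ by the corresponding sum over the children of $u$ preserves its mean. So the sum of $r^{1+\kappa}$ over the boundary has mean 1, and the expected number of boundary nodes is $O(\delta^{-1-\kappa})$. That expected number also equals $1+(\lambda-1)\mathbb E\,\#\{\text{inner nodes}\}$, which gives the first bound. The same argument in the root cluster, with $r^\kappa$ and $\mu$, bounds the expected size of its cut, which is $\mathbb E\sum r(u)$.

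Let $W_\delta$ be the sum of $r^\kappa$ over the boundary nodes of the root cluster. It is a martingale as $\delta$ decreases. Expanding a node $u$ adds variance $\gamma\, r(u)^{2\kappa}$, where $\gamma=\sum_a\lambda_a\rho_a^{1+2\kappa}<1$. Hence $\operatorname{Var}W_\delta\le\sum_{j\ge1}\gamma^j$, and the limit $W$ has mean 1.

The limit vanishes exactly when it vanishes for every child in the cluster. So $\Pr(W=0)$ is a fixed point, smaller than 1, of the offspring generating function, and equals $1-\zeta$. Finally, the cluster has at least $\delta^{-\kappa}W_\delta$ boundary nodes. ∎

We pass from graphs to trees by exploring. To *visit* a node is to record the contents of all its slots and then redraw those slots independently. This can be done to the pair $(X,Y)$ or to $Y$ alone. An *exploration* visits nodes one at a time. Each is a fresh uniform node or an unvisited node of the record, chosen using the record so far. The record is thus a forest whose nodes carry addresses.

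In the *ideal record*, addresses are independent and uniform, and each visited node has independent Poisson numbers of children. For label $a$, the mean is $\lambda_a\rho_a$ for arcs in both views, and $\lambda_a(1-\rho_a)$ for arcs in either one view only. When only $Y$ is explored, the mean is $\lambda_a$.

For a graph $G$ and a forest $F$ with addresses, we form $G\triangleleft F$ by deleting all arcs at the visited nodes of $F$ and inserting the arcs of $F$. In a cut, the visited nodes are the inner ones.

**Lemma 2:** After each step of an exploration, the current graph has its initial law and is independent of the record. If there are at most $n=o(\sqrt N)$ steps, the record can be coupled to the ideal record so that, with probability $1-o(1)$, they agree and no address repeats. If no address repeats, each initial view equals $G\triangleleft F$, where $G$ is the final view and $F$ keeps the recorded arcs of that view.

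**Proof:** Each step records some slots and replaces them by independent copies, so the first claim follows by induction. One step differs from an ideal step by $O(1/N)$ in total variation. A repeated address has probability $O(n^2/N)$. Without repeats, the original arcs at a visited node are the arc to its parent, if any, and the arcs recorded at its visit. Slots away from visited nodes never change. ∎

## 6 Shared knowledge

### 6.1 Shared knowledge of the graph

To *pad* a node is to give it Poisson$(\lambda_a(1-\rho_a))$ extra children for each label $a$, each carrying an independent Poisson tree. Padding every node of the root cluster gives a second Poisson tree. The two trees model the neighbourhoods of one node in the two views.

Let $P$ be their joint law, each tree being taken up to isomorphism, and let $Q$ be the product of the marginals. An event is *local* if it depends on finitely many generations. The world is **recognisable** if there are local events $E_n$ with $Q(E_n)\to0$ and $\inf_nP(E_n)>0$. Let $\Lambda_\delta$ be the likelihood ratio of $P$ to $Q$ for the pair of $\delta$-cuts.

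**Lemma 3:** The bounds in (a)–(c) are uniform in $0<\delta<1$ and $\xi\ge2$.

(a) In every world, $P(\Lambda_\delta>\xi)=O(\delta^{-\kappa}/\log\xi)$.

(b) In an unrecognisable world, $P(\Lambda_\delta>\xi)=O(\xi^{-\beta})$, where $\beta=\log\mu/(2\log\lambda)$.

(c) If $\sum_a\rho_a^2\le\alpha$, then $\mathbb E_Q\Lambda_\delta^2=O(1)$ and the world is unrecognisable.

(d) In a recognisable world, for each $\varepsilon>0$ there is $h$ with the following property. For all small $\delta$, some event $E^\delta$ determined by the $\delta$-cuts prolonged by $h$ generations has $P(E^\delta)\ge\zeta-\varepsilon$ and $Q(E^\delta)\le\exp(-\delta^{-\kappa})$.

**Proof:** (a) The two cuts are independent given the cut root cluster. That cluster is specified by the offspring counts of its inner nodes, so its entropy is $O(\delta^{-\kappa})$. This bounds the mutual information $\mathbb E_P\log\Lambda_\delta$. The negative part of $\log\Lambda_\delta$ has $P$-mean at most 1, so Markov's inequality applies.

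(b) Let $E$ be local with $P(E)>0$, and take the least $j\ge0$ with $\mu^jP(E)\ge1$. Let $E'$ say that some pair of nodes at depth $j$, one in each tree, carries a pair of subtrees in $E$. Then

$$Q(E')\le\lambda^{2j}Q(E)\le\mu^{1/\beta}\,Q(E)/P(E)^{1/\beta}.$$

Under $P$, each node at depth $j$ of the root cluster independently gives such a pair with probability $P(E)$. The number of these nodes has mean $\mu^j$ and second moment $O(\mu^{2j})$. By the second moment method, $P(E')$ is bounded below by a constant independent of $E$.

Since the world is unrecognisable, $Q(E')$ is bounded below too. Thus $P(E)=O(Q(E)^\beta)$. Apply this to $E=\{\Lambda_\delta>\xi\}$, which has $Q(E)\le1/\xi$.

(c) Let $A_h$ be the operator of conditional expectation from one tree to the other, both truncated at depth $h$. We claim that it has an orthonormal eigenbasis indexed by the rooted arc-labelled trees of depth at most $h$, with eigenvalue the product of $\rho_a$ over the arcs. This is clear for $h=0$.

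A tree of depth $h+1$ is a Poisson process of pairs (label, tree of depth $h$). To get the other tree, keep each point with probability $\rho_a$, move it by the kernel $A_h$, and add the padding. Therefore $A_{h+1}$ sends the functional $e^{-\int\phi}\prod_z(1+\phi(z))$ to the same functional of $B\phi$, where $(B\phi)(a,\cdot)=\rho_aA_h\phi(a,\cdot)$.

The Wiener–Itô decomposition [12, Ch. 18] identifies $L^2$ of a Poisson process with the symmetric Fock space, and these functionals with its exponential vectors. So $A_{h+1}$ is the direct sum of the symmetric tensor powers of $B$. This proves the claim.

The second moment under $Q$ of the depth-$h$ likelihood ratio is the sum of the squared eigenvalues. It is therefore at most $\sum_nt_n(\sum_a\rho_a^2)^{n-1}$, where $t_n$ counts unlabelled rooted trees on $n$ nodes. Otter [13] proved $t_n=\Theta(n^{-3/2}\alpha^{-n})$, so the sum is finite. Jensen's inequality passes the bound to cuts. Cauchy–Schwarz gives $P(E)=O(\sqrt{Q(E)})$ for every local $E$.

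(d) Take events $E_n$ as in the definition. Given the cut root cluster, the pairs of subtrees at its boundary nodes are independent with law $P$. Apply Lemma 1 and the inequalities of Markov and Chebyshev. With probability at least $\zeta-\varepsilon$, the cut cluster has at most $C_1\delta^{-\kappa}$ nodes, and at least $c_1\delta^{-\kappa}$ of its boundary pairs lie in $E_n$. The constants $c_1,C_1$ do not depend on $n$.

Let $E^\delta$ say that some tree with at most $C_1\delta^{-\kappa}$ nodes and at least $c_1\delta^{-\kappa}$ leaves embeds in both cuts, preserving root and labels, so that each leaf goes to a pair of boundary nodes whose subtrees lie in $E_n$. Then $P(E^\delta)\ge\zeta-\varepsilon$. There are at most $4^m$ plane trees with $m$ arcs, so counting embeddings gives

$$Q(E^\delta)\le\sum_{m\le C_1\delta^{-\kappa}}(4\lambda^2)^m\,Q(E_n)^{c_1\delta^{-\kappa}}.$$

For a large fixed $n$ this is at most $\exp(-\delta^{-\kappa})$. ∎

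### 6.2 Knowledge carried by a message

For independent variables $Z_i$, conditioning on more of the others can only increase $I(Z_i;M\mid\cdot)$. So for disjoint index sets $A$ and $B$, the chain rule gives

$$\sum_{i\in A}I(Z_i;M\mid Z_B)\le I(Z_A;M\mid Z_B)\le\sum_{i\in A}I(Z_i;M\mid Z_{(A\cup B)\setminus i}). \tag{3}$$

**Lemma 4:** Let $M$ take at most $2^L$ values.

(a) Let the $Z_i$ be independent. Let $S$ be an independent random set that contains each $i$ independently with probability at most $\rho_+$. Then

$$\sum_i\mathbb E_S\,I(Z_i;M\mid Z_{S\setminus i})\le L/(1-\rho_+).$$

(b) Let $M$ be a randomized function of $X$, and let $g(Y)$ be its conditional law given $Y$. Let $Y^w$ be $Y$ with the slots at an independent uniform node $w$ redrawn. Then $\mathbb E\,\mathrm{TV}(g(Y),g(Y^w))=O(\sqrt{L/N})$.

**Proof:** (a) Multiplied by $1-\rho_+$, the sum is at most $\mathbb E_S\sum_{i\notin S}I(Z_i;M\mid Z_S)$. By (3) this is at most $H(M)\le L$.

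(b) Let $S$ be the set of copied slots. Independence of the slots and data processing give

$$I(Y_e;M\mid Y_{-e})=I(Y_e;M,Y_{-e})\le\mathbb E_S\,I(X_e;M\mid X_{S\setminus e}).$$

By (a) these terms sum to $O(L)$. Each slot meets two nodes. So by (3), the information between $M$ and the slots of $Y$ at $w$, given the other slots, has mean $O(L/N)$. By Pinsker's inequality, both $g(Y)$ and $g(Y^w)$ lie within mean distance $O(\sqrt{L/N})$ of the law of $M$ given those other slots. ∎

Write $d(P_0,P_1)=\sum_z(\sqrt{P_0(z)}-\sqrt{P_1(z)})^2$. Then $\sqrt d$ is a metric, $d\le2\,\mathrm{TV}$, and $P_1(E)\le2P_0(E)+2d$ for every event $E$. If a bit $\omega$, equal to 1 with probability $\rho$, selects the law $P_\omega$ of a variable $V$, then bounding relative entropy by $\chi^2$ gives

$$I(\omega;V)\le\rho(1-\rho)\sum\frac{(P_0-P_1)^2}{\rho P_1+(1-\rho)P_0}\le\sum\frac{(P_0-P_1)^2}{P_0+P_1}\le2d(P_0,P_1). \tag{4}$$

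The next lemma says that noticing one true item among $K$ fakes takes information of order $\log K$.

**Lemma 5:** Let $y$ have law $\pi$ and be jointly distributed with $O$. Let $B^0$ be an independent list of $K\ge e^4$ independent samples of $\pi$. Form $B^1$ by replacing a uniformly chosen entry by $y$. Then the laws of $(O,B^0)$ and $(O,B^1)$ satisfy $d\le24\,I(y;O)/\log K$.

**Proof:** Condition on $O$. Let $f$ be the density of $y$ with respect to $\pi$. Put $\varphi(f)=f\log f-f+1$ and $J=\mathbb E_\pi\varphi(f)$, so that $J$ has mean $I(y;O)$. The density of $B^1$ with respect to $B^0$ is $\bar f=K^{-1}\sum_jf(z_j)$.

Split $f-1=f_1+f_2$ according to whether $f\le\sqrt K$ or not. Since $\varphi(f)\ge(f-1)^2/(2\max(f,1))$, we have $\mathbb E f_1^2\le2\sqrt K J$. Since $\varphi(f)\ge\frac14f\log K$ for $f>\sqrt K$, we have $\mathbb E f_2\le4J/\log K$.

Write $\bar f-1=U_1+U_2$, where $U_i$ is the centred average of $f_i$. Then

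$$\Big(\sqrt{\bar f}-1\Big)^2\le\min\big(|\bar f-1|,|\bar f-1|^2\big)\le4U_1^2+2|U_2|.$$

The mean of the right side is at most $8J/\sqrt K+16J/\log K\le24J/\log K$. ∎

## 7 Descriptions

Each arc at a node leads to a *branch*: the neighbourhood of its other end, in the graph with that node removed. Both of our descriptions treat the target's branches separately. Both rely on the fact that, in a tree, at most one node has three given nodes in three different branches.

**Theorem 1:** Fix $0<p<p_0$.

(a) If $c<\kappa/(2\kappa+4)$ and $s\ge N^{1-c}$, then $L^*=O((N/s)^{1/\kappa}\log N)$.

(b) In a recognisable world, $L^*=O((\log N)^{1+1/\kappa})$ for every $s\ge0$.

**Proof:** (a) Let $\delta^{-\kappa}=AN/s$ for a large constant $A$, and put $\delta'=\rho_-^2\delta$. For each branch at $v$, the sender lists the named boundary nodes of its $\delta$-cut. The receiver outputs a node that is joined in $Y$ to names from three different lists by three otherwise disjoint paths, each of reliability at least $\delta'$.

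Explore $(X,Y)$ from $v$. Visit every node reached by an $X$-path of reliability at least $\delta'$. Then visit every node reached from a named one of these by a $Y$-path of reliability at least $\delta'$.

In the ideal record, the first stage finds $O(\delta^{-1-\kappa}s/N)=O(1/\delta)$ names in expectation. A path from such a name climbs $O(k)$ steps and then descends. By Lemma 1, the expected number of visits is $O(k\delta^{-2-\kappa})$, which is $o(\sqrt N)$ by the choice of $c$. By Lemma 2, with probability $1-o(1)$ all paths that either party considers lie in one tree. The only possible output is then $v$.

The target has Poisson$(\mu)$ common arcs. By Lemma 1, each independently leads by a common path to a listed name with probability at least $\zeta-\varepsilon$, where $\varepsilon\to0$ as $A\to\infty$. So three such arcs exist with probability arbitrarily close to $p_0$, or greater. The lists take $O(\delta^{-1}\log N)$ bits in expectation. Capping the message at a large multiple of this loses arbitrarily little probability.

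(b) Take $\delta^{-\kappa}=4\log N$ and the event $E^\delta$ of Lemma 3(d). The sender transmits the shapes of the prolonged cuts of her branches. This takes $O(1)$ bits per node, and she caps the total at $n_0=C\delta^{-1-\kappa}$ nodes. The receiver outputs a node with three branches whose prolonged cuts are trees of at most $n_0$ nodes and form pairs in $E^\delta$ with three of the transmitted branches. By Lemmas 1–3, the target qualifies with probability bounded away from $p$ from above, if $\varepsilon$ is small and $C$ is large.

To rule out other nodes, fix nodes $x,w,y$. Consider the prolonged cuts at $x$ in $X-v$ and at $y$ in $Y-w$. A shape $\tau$ with $m$ arcs and $i$ expanded nodes has probability $e^{-\lambda i}\prod_{\text{arcs}}\lambda_a/|\mathrm{Aut}\,\tau|$ in the Poisson tree. It has at most $N^m/|\mathrm{Aut}\,\tau|$ placements at a given root.

For two disjoint placements, keep only the requirements that their arcs be present, and that their expanded nodes have no arcs to nodes outside both placements and $\{v,w\}$. These requirements concern distinct slots. Since $n_0^2=o(N)$, the probability of a disjoint pair in $E^\delta$ is at most $(1+o(1))Q(E^\delta)=O(N^{-4})$.

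So with probability $1-o(1)$ no triple $x,w,y$ gives a disjoint pair. Each of the three branches of an accepted node $w$ then meets the corresponding branch of $v$. All these branches lie within distance $O(\log\log N)$ of $v$ in $X\cup Y$, and that ball is a tree with probability $1-o(1)$. Hence $w=v$. ∎

## 8 Minimum Sharing Required

**Theorem 2:** Fix a world and $0<p<p_0$. The following hold uniformly in $s$ over the stated ranges.

(a) $L^*=\Theta((N/s)^{1/\kappa}\log N)$ for $N/\log N\le s\le N$.

(b) If the world is unrecognisable, there is $c>0$ such that the same formula holds for $N^{1-c}\le s\le N$. If $\sum_a\rho_a^2\le\alpha$, every $c<\kappa/(2\kappa+4)$ works.

(c) If the world is recognisable, $L^*=\Theta((\log N)^{1+1/\kappa})$ for $0\le s\le N/\log N$.

The lower bounds hold for every fixed $p>0$.

A bit spent on a boundary node should help only if the path to that node is common, which has probability at most $\delta$. The difficulty is that the receiver also holds every fragment of the sender's neighbourhood that noise has cut off from the target. By locating fragments, he learns which arcs are missing.

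We control this in a game where each fragment is hidden among fakes. We then show that any reference scheme gives a strategy for the game.

### 8.1 A game on a tree

Fix $\varepsilon>0$. Let $K=\lceil N^\varepsilon\rceil$, $1/N\le\delta<1$ and $2\le\xi\le\infty$.

Let $T$ be the $\delta$-cut of the Poisson tree, with its open and closed arcs. Pad every inner node, and cut the paddings at reliability $\delta$ from the root of $T$. Give all nodes independent uniform addresses $Z_u$. For inner $u\in T$, let $\bar Z_u=Z_u$ if $Z_u\le s$, and $\bar Z_u=*$ otherwise.

For an inner node $u$ of $T$, write $T_u$ for its subtree and $C_u$ for its cluster in $T$. We use the following terms.

- The *tile* $y_u$ is the subset $C_u$ of $T$, with its paddings and all their addresses. Its law given $T$ is $\pi_u$.
- The *trace* of a tile is the same tree with its addresses, but without the record of which nodes come from $T$. It is tagged with its *type* $t=\delta/r(u)$.
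- The tile is *plain* if $\Lambda_t(T_u,\text{shape of the trace})\le\xi$.
- The node $u$ is a *top* if it is the root or the arc above it is closed.
- The *bag* $B_u$ is a list of $K$ independent samples of $\pi_u$, called fakes. If $u$ is a top, a uniformly chosen entry is replaced by $y_u$. That entry is marked if $y_u$ is not plain.

The sender sees $T$, the addresses of its boundary nodes, and $\bar Z$. She sends an $L$-bit message $M$. The receiver sees $T$, $M$ and all the bags. Neither party is told which arcs are open. They win if he outputs the address of the root.

Put $b=\sup_{\delta\le t<1}P(\Lambda_t>\xi)$ and

$$\Delta=\frac{\delta L}{\log N}+\frac{\delta^{-\kappa}s}{N}+b\Big(1+\frac{\delta^{-\kappa}}{\log N}\Big).$$

**Theorem 3:** Every strategy wins with probability $O(\Delta+1/N)$. The constant depends only on the world and on $\varepsilon$.

**Proof:** Fix the shared coins and condition on $T$. For inner $u$, let $O_u$ consist of:

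- $M$ and $\bar Z$;
- the bags of the inner proper descendants of $u$;
- for each boundary node outside $T_u$, whether its arc is open and, if so, its address.

The pair $(y_u,O_u)$ is independent of the state of the arc above $u$. Put $I_u=I(y_u;O_u)$ and $b_u=\pi_u(\text{not plain})$. Let $d_u$ be the value of $d$ between the two laws of $(O_u,B_u)$ obtained by treating $u$ as a top and as a non-top. Erasing the mark changes the first law by at most $b_u$ in total variation. So Lemma 5 gives

$$d_u\le48\,I_u/\log K+4b_u. \tag{5}$$

The paddings on $C_u$ are independent of $O_u$ given $C_u$ and its addresses. Hence

$$I_u=I(Z_{C_u};O_u\mid C_u)+I(C_u;O_u).$$

*The addresses.* Let $S$ be the set of boundary nodes whose arc is open. Put $w_i=\mathbb E_S\,I(Z_i;M\mid\bar Z,Z_{S\setminus i})$ for each boundary node $i$. By Lemma 4(a), $\sum_iw_i=O(L)$. Also $H_0:=H(\bar Z_x)\le(s/N)(\log N+1)$.

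Condition on the states of all arcs. The addresses are independent of these states, so this can only increase the first term of $I_u$. Now $O_u$ is determined by $M$, $\bar Z$ and $Z_{S\setminus C_u}$, together with the fakes, the chosen positions, the paddings and the inner addresses outside $C_u$. Given $\bar Z$, this last group is independent of $(M,Z_S,Z_{C_u})$, and the inner addresses in $C_u$ are independent of $(M,Z_S)$. By (3), the information about $Z_{C_u}$ is at most

$$H_0\,\#\{\text{inner nodes of }C_u\}+\sum_{i\in S\cap C_u}I(Z_i;M\mid\bar Z,Z_{S\setminus i}).$$

The event $i\in C_u$ has probability $r(u,i)$ and is independent of $S\setminus i$. Averaging gives

$$I(Z_{C_u};O_u\mid C_u)\le H_0\sum_{\text{inner }x\in T_u}r(u,x)+\sum_{\text{boundary }i\in T_u}r(u,i)\,w_i. \tag{6}$$

*The shape.* Reveal whether each proper descendant $x$ of $u$ belongs to $C_u$. Take the inner nodes first, in breadth-first order, and then the boundary nodes. Apply the chain rule. A step contributes only if the parent of $x$ is already known to lie in $C_u$. It then reveals the state $\omega_x$ of the arc above $x$. In that case no node strictly between $u$ and $x$ is a top, so the bags of those nodes hold only fakes.

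If $x$ is a boundary node, $\omega_x$ therefore does not enter $O_u$, and the step contributes nothing.

Suppose $x$ is inner. Let $V$ consist of the states of the arcs above the inner nodes outside $T_x$, together with the addresses, paddings, fakes and chosen positions at those nodes. Given the past, $O_u$ is a function of $(O_x,B_x,V)$. The past is determined by arc states in $V$, which are independent of $(\omega_x,O_x,B_x)$. All of $V$ is independent of this triple given $\bar Z$, which is part of $O_x$. So the step contributes at most $I(\omega_x;O_x,B_x)$, and by (4) this is at most $2d_x$.

The parent of $x$ lies in $C_u$ with probability at most $r(u,x)/\rho_-$. Hence

$$I(C_u;O_u)\le\frac2{\rho_-}\sum_{\text{inner }x\in T_u,\ x\ne u}r(u,x)\,d_x. \tag{7}$$

*Solving the recursion.* With sums over the inner nodes at depth $j$, and expectations over $T$, put

$$D_j=\mathbb E\sum r(u)d_u,\qquad F_j=4\,\mathbb E\sum r(u)b_u,\qquad A=\delta L+H_0\delta^{-\kappa}.$$

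Given its type $t$, a node has $\mathbb Eb_u=P(\Lambda_t>\xi)\le b$. So $F_0\le4b$ and, by Lemma 1, $\sum_jF_j=O(b\delta^{-\kappa})$.

Multiply (5)–(7) by $r(u)$ and sum over depth $j$. The subtrees are disjoint, $r(u)r(u,x)=r(x)$, and $r\le\delta$ on the boundary. For some $\theta=O(1/\log K)$ we get

$$D_j\le\theta\Big(A+\sum_{j'>j}D_{j'}\Big)+F_j.$$

Downward induction gives $A+\sum_{j\ge1}D_j\le(1+\theta)^k(A+\sum_jF_j)$. Since $k=O(\log N)$, the factor $(1+\theta)^k$ is bounded. Therefore $D_0=O(\Delta)$.

The receiver's guess is computed from $O_u$ and $B_u$ at the root. If the root's bag held only fakes, an unnamed root address would be uniform among the unnamed nodes given all he sees. He would then win with probability at most $(s+1)/N$. So in the actual game he wins with probability at most $2(s+1)/N+2D_0$. ∎

### 8.2 From the graph to the game

**Theorem 4:** Suppose $s\le N/2$, $L\ge1$ and

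$$K^{11}\delta^{-1-\kappa}\sqrt L\le\sqrt N. \tag{8}$$

Suppose also that one of the following holds:

(A) $\sum_a\rho_a^2\le\alpha$ and $\xi=\infty$;

(B) $\delta^{-1-\kappa}\le K$ and $\xi=K$.

Then an $L$-bit reference scheme with success probability $p$ gives a strategy that wins with probability at least $p-o(1)$.

**Proof:** Let $\nu_t$ be the law of the $t$-cut of a Poisson tree with independent uniform addresses. We call a sample of $\nu_t$ a *decoy*. Given $T$, the trace of a fake at a node $u$ of type $t$ has density $f_u=\Lambda_t(T_u,\cdot)$ with respect to $\nu_t$. Norms below are in $L^2(\nu_t)$.

Let $n_t$ be the number of inner nodes of type $t$, and put $R_t=K^{10}n_t$. The receiver forms a multiset $\mathcal F$ from the traces of all plain or marked entries in his bags. For each type he adds a Poisson process of decoys with intensity $R_t\nu_t$. Note that $\mathcal F$ contains the trace of the true tile of every top.

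*Step 1: the fakes pass as decoys.* We show that the fakes and decoys together can be replaced by Poisson processes of decoys with intensities $R'_t\nu_t$. Here $R'_t\le2R_t$ depends only on $T$ and its arc states. The cost is $o(1)$ in total variation, jointly with $T$, its arc states, addresses and paddings.

Consider a Poisson process of intensity $R\nu_t$. Add a point with sub-probability density $f$, adding nothing with the remaining probability. By the Mecke equation [12, Ch. 4], the likelihood ratio is

$$\ell=1-\int f\,d\nu_t+R^{-1}\sum_zf(z).$$

Its variance is $\sigma=\|f\|^2/R$.

In case (B), a retained fake has $f\le K$, so dropping it costs at most $\sqrt\sigma\le K^{-9/2}$. The expected number of fakes is $O(K^2)$. We drop them all and take $R'_t=R_t$.

In case (A), every fake is retained. First replace each by a Poisson$(1)$ number of independent copies. Adding these copies has likelihood ratio $\ell'=e^{-1}\prod_z(1+f(z)/R)$. We have $\mathbb E\ell'^2=e^\sigma$ and $\mathbb E\ell\ell'=\mathbb E\ell^2=1+\sigma$. So $\mathbb E(\ell-\ell')^2=e^\sigma-1-\sigma$, which is at most $\sigma^2$ for $\sigma\le1$. The replacement thus costs at most $\sigma$.

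Let $K_u\in\{K-1,K\}$ be the number of fakes at $u$. Type $t$ now carries a Poisson process with density $R_t+\sum_uK_uf_u$. Put $R'_t=R_t+\sum_uK_u$. The relative entropy of this process from the one with constant density $R'_t$ is at most $\|\sum_uK_u(f_u-1)\|^2/R'_t$.

Condition on the part of $T$ outside the subtrees of type $t$, and on the arcs leading to them. These subtrees are disjoint independent $t$-cuts. So the $f_u$ are independent with mean 1, and $\mathbb E\|f_u\|^2=O(1)$ by Lemma 3(c). The two replacements cost $O(K^{-9})$ and $O(K^{-4})$ in expectation for each type. There are only $(\log N)^{O(1)}$ possible types, so the total cost is $o(1)$.

*Step 2: the true traces and the decoys rebuild $Y$.* Fix the coins of the reference scheme. Because of the hidden renumbering, the law of $M$ given $(X,v)$ is invariant under permutations that fix the names.

Explore $(X,Y)$ from $v$, visiting the inner nodes of the $\delta$-cut of $X$. Call the final pair $(X^0,Y^0)$. The ideal record consists of $T$, its arc states and addresses $Z$, and the first generation of each padding.

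Next explore $Y^0$ alone, in an order that ignores addresses. Complete the paddings, and grow Poisson$(R'_t)$ decoys of each type from fresh uniform nodes. Call the final graph $\tilde Y$.

The expected number of ideal steps is $O(K^{10}\,\mathbb E\sum_u|T_u|)=O(K^{10}k\delta^{-1-\kappa})$. So we may stop after $n=\lfloor K^{21/2}\delta^{-1-\kappa}\rfloor$ steps at cost $o(1)$. By (8), $n\sqrt{L/N}=o(1)$.

Apply Lemma 2 to each exploration in turn. At cost $o(1)$, both records are ideal, all their addresses are distinct, $\tilde Y$ is independent of them, and

$$X=X^0\triangleleft T,\qquad Y=\tilde Y\triangleleft\mathcal F,\qquad v=Z_{\mathrm{root}}.$$

Here $\mathcal F$ consists of the true traces and the decoys. The second identity holds because each inner node of $T$ lies in the cluster of exactly one top.

*Step 3: the sender can produce the message.* Let $g(T,Z,Y^0)$ be the law of the message on input $(X^0\triangleleft T,Z_{\mathrm{root}})$, averaged over $X^0$ given $Y^0$. This is also the conditional law of $M$ given everything used in the second exploration.

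Condition on $T$, its arc states and $Z$. Each node visited in the second exploration is uniform by symmetry, and is independent of the current graph by Lemma 2. So Lemma 4(b) applies to each step, and

$$\mathbb E\,\mathrm{TV}\big(g(T,Z,Y^0),\,g(T,Z,\tilde Y)\big)=O(n\sqrt{L/N})=o(1).$$

In the game, the sender lacks the unnamed inner addresses. Let her draw substitutes independently and uniformly from the unnamed nodes, giving $Z'$. With probability $1-o(1)$, the old and new addresses are all distinct. Let $\tau$ swap each old address with its substitute. Invariance gives $g(T,Z',\tilde Y)=g(T,Z,\tau\tilde Y)$.

The function $g(T,Z,\cdot)$ ignores slots at the inner addresses of $Z$. On the remaining slots, $\tau\tilde Y$ is $\tilde Y$ with the slots at the substitutes independently redrawn. Each substitute takes any given value with probability at most $2/N$. So Lemma 4(b) again shows that replacing $Z$ by $Z'$ costs $o(1)$.

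The strategy is as follows. The players draw $\tilde Y$ from shared coins. The sender draws $M$ from $g(T,Z',\tilde Y)$. The receiver runs the scheme's decoder on $M$ and $\tilde Y\triangleleft\mathcal F$. By Steps 1–3 they win with probability at least $p-o(1)$. ∎

### 8.3 Description Length

**Proof of Theorem 2:** Theorem 1 gives the upper bounds. For the lower bounds, let $m=\min(N/s,\log N)$ in parts (a) and (c), and let $m=N/s$ in part (b). We must show $L^*=\Omega(m^{1/\kappa}\log N)$.

Let $\eta\in(0,1)$ be a small constant. If $\eta m\le2$, the bound follows from (2). Otherwise $s\le N/2$, and we set

$$\delta^{-\kappa}=\eta m,\qquad L=\lceil\eta\,\delta^{-1}\log N\rceil.$$

The first two terms of $\Delta$ are then $O(\eta)$. It remains to check the third term and the hypotheses of Theorem 4.

- In parts (a) and (c), take $\varepsilon=1/100$ and case (B). Since $1/\delta$ is at most a power of $\log N$, the hypotheses hold. Lemma 3(a) gives $b=O(\eta)$, and $\delta^{-\kappa}\le\log N$. So the third term is $O(\eta)$.

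- In part (b), for a general unrecognisable world, take $\varepsilon=1/100$, case (B), and $c<\frac1{100}\min\big(\beta,\frac{\kappa}{1+\kappa}\big)$. Then $\delta^{-1-\kappa}\le K$, and (8) follows. By Lemma 3(b), the third term is $O(N^{c-\beta/100})=o(1)$.

- In part (b), when $\sum_a\rho_a^2\le\alpha$, take case (A), so that $b=0$. Here $\delta^{-1-\kappa}\sqrt L=O(N^{c(\kappa+2)/\kappa}\sqrt{\log N})$, and $c(\kappa+2)/\kappa<1/2$. So (8) holds for a small fixed $\varepsilon$.

In each case, Theorems 3 and 4 show that an $L$-bit scheme succeeds with probability $O(\eta)+o(1)$, with a constant independent of $\eta$. For small $\eta$ this is less than $p$. Hence $L^*>L=\Omega(m^{1/\kappa}\log N)$. ∎

### 8.4 Discussion

1. In the ranges of Theorem 2(a) and (b), lists of names reached by the most reliable paths are optimal up to a constant factor. No richer description language improves the order of the length.

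2. The obstacle is not a lack of information in the views. In the example of Section 3.2, an observer of both views can match a positive fraction of the nodes with no names at all [6].

3. For unrecognisable worlds with $s<N^{1-c}$, monotonicity gives $L^*=\Omega(N^{c/\kappa}\log N)$, but we have not found the true order. We also leave open whether dialogue, or names chosen by inspecting the graph, can change the exponent.

### 8.5 Communication overhead

A shared name costs $\log_2N$ bits, so the overhead of a description is $G=L^*/\log_2N$. In the ranges of Theorem 2(a) and (b), the result reads

$$s\cdot G^{\kappa}=\Theta(N).$$

Together with monotonicity in $s$, this gives the remaining claims of Section 1.2. In every world, the overhead is bounded exactly when a constant fraction of the names is shared. In an unrecognisable world, it is $N^{o(1)}$ exactly when $s=N^{1-o(1)}$.
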